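# INTERVALS OF CRITICAL VALUES IN THE NONCONVEX CALCULUS OF VARIATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Ekeland's nonconvex duality theory, the value of a variational problem is a set, consisting of the energies of all weak extremals. We study its size for the Dirichlet problem attached to $\int f(\nabla u)$, with $u$ scalar and $f\in C^\infty(\mathbb R^n)$. If $f$ is convex, concave or quadratic, the value has at most one element. For every other $f$, there is an affine boundary datum for which it contains an interval. If $f$ is real-analytic and not quadratic, this happens for every slope $\bar x$ such that $f''(\bar x)\ne0$ and $(x-\bar x)\cdot(f'(x)-f'(\bar x))$ changes sign. For real-analytic $f$ whose Hessian is somewhere indefinite, we also prove a converse to Clapeyron's theorem. The extremals we construct are exact Lipschitz solutions.

**Introduction.** Ekeland [3] associates with a nonconvex variational problem $(\mathcal P)$ a dual problem $(\mathcal P^*)$, and proves that $\{\operatorname{ext}\mathcal P\}=-\{\operatorname{ext}\mathcal P^*\}$. In convex analysis the corresponding statement is an equality of numbers. Here it is an equality of sets, and one would like to know how large these sets are. For a smooth problem in finite dimensions they have measure zero, by Sard's theorem.

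We take up this question for the Dirichlet problem

$$(\mathcal P)\qquad \operatorname{ext}\int_\Omega f(\nabla u(\omega))\,d\omega,\qquad u-u_0\in H^1_0(\Omega),$$

where $u$ is scalar and $f\in C^\infty(\mathbb R^n)$. It turns out that no such integrand has an intermediate behaviour. Either the value has at most one element for all $u_0$, or it contains an interval for some affine $u_0$. The first case occurs only for convex, concave and quadratic $f$.

Oscillating approximate solutions are easy to produce, but they contribute nothing to the value. Exact solutions call for convex integration, and the general theorems available for this equation assume an openness condition which $f$ may fail to satisfy. Our main tool is a geometric result that removes the need for such a condition. It is applied to Ekeland's Lagrangian submanifold $V_f=\{(x,f'(x),f(x))\}$. Keeping the last coordinate allows us to prescribe the energy exactly.

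The geometric result is proved in § 1 and converted into extremals in § 2. Section 3 verifies its hypotheses for $V_f$. The main theorems are in § 4, and earlier work is discussed in § 5.

## 1. Null chords and their hulls

Let $S$ be a finite-dimensional real affine space, $S_0$ its space of vectors, and $Q$ a possibly degenerate quadratic form on $S_0$. In this section orthogonality refers to $Q$. A vector $v$ is *null* if $Q(v)=0$, and a segment is null if its direction is.

A subspace $T\subset S_0$ is *indefinite* if $Q$ takes both signs on it. Equivalently, $T$ contains a null vector which is not orthogonal to $T$. In that case the following elementary facts hold.

- **(F1)** Such vectors span $T$ and are dense in its null cone.
- **(F2)** A quadratic form on $T$ which vanishes on them is a multiple of $Q$.
- **(F3)** A proper subspace of $T$ which contains a nonempty relatively open part of the null cone is a hyperplane on which $Q$ vanishes.

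We assume that $S_0$ is indefinite. Submanifolds are embedded and $C^\infty$, but need not be closed. A submanifold is indefinite if all its tangent spaces are.

A set is *null-convex* if it contains every null segment whose ends it contains. The smallest null-convex set containing $G$ is written $G^{lc}$. Since translates of null segments are null, $G^{lc}$ is open when $G$ is, and the interior of a null-convex set is null-convex.

Let $K_\delta$ denote the open $\delta$-neighborhood of a set $K$ in $S$. We say that an open set $U$ is *generated by* $K$ if

$$U=(U\cap K_\delta)^{lc}\qquad\text{for every }\delta>0. \tag{1.1}$$

Our aim is to construct such sets.

**LEMMA 1.1.** *If $G$ is open and null-convex, every open subset of $\overline G$ lies in $G$.*

*Proof.* Let $w$ be interior to $\overline G$, and let $(e_i)$ be a basis of null vectors. For each choice of signs, the condition $w+\sum\pm t_ie_i\in G$ holds on a dense open set of small positive $(t_i)$. Some $(t_i)$ satisfies all these conditions. Thus $G$ contains the vertices of a parallelepiped with null edges, and hence its center $w$. □

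A *regular chord* of a submanifold $M$ is a pair $(a,b)$ of points of $M$ such that $b-a$ is null and is orthogonal neither to $T_aM$ nor to $T_bM$. Both partial differentials of $Q(b-a)$ on $M\times M$ are then nonzero. So if either end is moved slightly, the other can be adjusted to give a regular chord again.

**LEMMA 1.2.** *Let $\psi$ parametrize $M$ near $a$ by a neighborhood of $0$ in $T_aM$, with $\psi(0)=a$ and $\psi'(0)=\mathrm{Id}$. Let $v_1,v_2\in T_aM$, with $v_2-v_1$ null and not orthogonal to $T_aM$. Then there is a smooth curve $v(t)$, with $v(0)=v_2$, such that $(\psi(tv_1),\psi(tv(t)))$ is a regular chord for small $t\neq0$.*

*Proof.* The vector $(\psi(tv)-\psi(tv_1))/t$ extends smoothly to $t=0$, where it equals $v-v_1$. Apply the implicit function theorem to the equation stating that it is null. Regularity follows by continuity. □

Choose an origin, so that $Q$ becomes a function on $S$. We call $M$ *free* if a function $cQ+\ell$, with $c\in\mathbb R$ and $\ell$ affine, can vanish on a nonempty open part of $M$ only when $c=0$ and $\ell=0$. This does not depend on the origin.

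**LEMMA 1.3.** *A nonempty, free, indefinite submanifold $M$ with $\dim M<\dim S$ has a regular chord $(a,b)$ with $b-a\notin T_aM$.*

*Proof.* Suppose not. In suitable affine coordinates on $S\times\mathbb R$, the manifold $\hat M=\{(w,Q(w)):w\in M\}$ is locally the graph of a map $(F_1(s),\dots,F_r(s))$, with $r\ge2$. Let $g(s)$ be the restriction of $Q$ to the tangent space of $M$, written in the coordinates $s$.

Let $e\in T_aM$ be null and not orthogonal to $T_aM$. Lemma 1.2, with $v_1=0$, gives regular chords $(a,b(t))$ with $b(0)=a$ and $b'(0)=e$. By assumption $b(t)-a\in T_aM$. Since this vector is null, we also have

$$Q(b(t))=Q(a)+dQ_a(b(t)-a).$$

So the lift of $b(t)$ to $\hat M$ stays in the affine tangent space at its initial point. Therefore each Hessian $F_j''$ vanishes in the direction $e$. By (F2), each $F_j''(s)$ is a multiple of $g(s)$.

These Hessians are not all zero. Indeed, $Q(w-a)$ is an affine function of $(w,Q(w))$, and its restriction to $M$ has a critical point at $a$ with Hessian $2g\neq0$. After renumbering and shrinking the domain, $F_1''$ has rank at least two, and $F_2''=\mu F_1''$ with $\mu$ smooth. The symmetry of third derivatives gives

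$$\partial_k\mu\;\partial_{ij}F_1=\partial_i\mu\;\partial_{kj}F_1\qquad\text{for all }i,j,k.$$

If some $\partial_k\mu$ were nonzero, $F_1''$ would have rank at most one. So $\mu$ is locally constant, and $F_2-\mu F_1$ is locally affine. An open part of $\hat M$ then lies in a hyperplane, which contradicts freeness. □

We say that $a\in M$ is *accessible* from an open set $G$ if, on some neighborhood of $a$ in $M$, the inclusion $M\to S$ is a $C^1$ limit of $C^1$ maps with values in $G$. Accessible points form an open subset of $M$. If they are dense, we say that $M$ *adheres* to $G$. This implies $M\subset\overline G$.

**LEMMA 1.4.** *Let $M$ be free, with a regular chord $(a_0,b_0)$ such that $b_0-a_0\notin T_{a_0}M$. There is a free indefinite submanifold $M'$ of dimension $\dim M+1$, with $a_0\in\overline{M'}$, which adheres to every open null-convex set to which $M$ adheres.*

*Proof.* Near $(a_0,b_0)$, the regular chords form a hypersurface of $M\times M$. Both partial differentials of its equation are nonzero, so its tangent space contains the graph of an isomorphism $T_{a_0}M\to T_{b_0}M$. The hypersurface therefore contains the graph of a local diffeomorphism $\beta$ with $\beta(a_0)=b_0$. Set

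$$\Phi(a,\lambda)=(1-\lambda)a+\lambda\beta(a).$$

This map is an immersion at $(a_0,0)$, and the image of its differential is the indefinite space $T_{a_0}M+\mathbb R(b_0-a_0)$. For a small neighborhood $N$ of $a_0$ and a small $\lambda_0>0$, the set $M'=\Phi(N\times(0,\lambda_0))$ is thus an indefinite submanifold of the required dimension.

A function $cQ+\ell$ is affine along null lines. If it vanishes on an open part of $M'$, it therefore vanishes on an open part of $N$. Hence $M'$ is free.

Now let $M$ adhere to an open null-convex set $G$. For a dense set of $a_1\in N$, both $a_1$ and $\beta(a_1)$ are accessible. Fix such a point, with approximating maps $\varphi_i$ near $a_1$ and $\psi_i$ near $\beta(a_1)$. Choose a local flow $\theta_s$ on $M$ such that $\partial_sQ(\theta_s\beta(a_1)-a_1)\neq0$ at $s=0$.

The functions $Q(\psi_i(\theta_s\beta(a))-\varphi_i(a))$ of $(s,a)$ converge in $C^1$ to $Q(\theta_s\beta(a)-a)$, which has a simple zero at $s=0$. For large $i$ they therefore have zeros $s_i(a)$, defined on a fixed neighborhood of $a_1$, with $s_i\to0$ in $C^1$. The maps

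$$(1-\lambda)\varphi_i(a)+\lambda\psi_i(\theta_{s_i(a)}\beta(a))$$

take their values in $G$ and converge to $\Phi$ in $C^1$. So all the points $\Phi(a_1,\lambda)$ of $M'$ are accessible. □

A *ray* from a submanifold $M$ to an open set $O$ is a pair $(k,v)$ such that $k\in M$, $k+v\in O$, and $v$ is null and not orthogonal to $T_kM$. Then $(k',v)$ is also a ray for all $k'\in M$ near $k$. The set

$$Y(M,O)=\{k+tv:\ (k,v)\text{ is a ray},\ 0<t\le1\} \tag{1.2}$$

is open. Indeed, if $y$ is close to $k+tv$, the implicit function theorem gives $k'\in M$ close to $k$ with $Q(y-k')=0$, and $(k',(y-k')/t)$ is a ray.

**PROPOSITION 1.5.** *Let $K$ be a bounded free submanifold, each point of which is an end of a regular chord. Among the open null-convex sets to which $K$ adheres there is a smallest one, $U_0$. It is bounded and generated by $K$.*

*Proof.* Call these sets envelopes. A large ball is one. Let $U_0$ be the interior of their intersection, which is bounded and null-convex. We must show that $K$ adheres to $U_0$.

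We first claim that a free indefinite submanifold $M$ which adheres to all envelopes lies in $\overline{U_0}$. If $M$ is open in $S$, this follows from Lemma 1.1. Otherwise, Lemmas 1.3 and 1.4 apply to every nonempty open part of $M$, and the claim follows by descending induction on the dimension.

Let $(a,b)$ be a regular chord of $K$. If $b-a\in T_aK$, then $K$ is indefinite near $a$, and the claim applies to a neighborhood of $a$ in $K$. If not, it applies to the manifold given by Lemma 1.4. Hence $K\subset\overline{U_0}$.

Next, let $G$ be an envelope and $(k,v)$ a ray from $K$ to $U_0$. Choose $k_i\in G$ tending to $k$. For large $i$ we have $k_i+v\in U_0\subset G$, so the segment $[k_i,k_i+v]$ lies in $G$. Thus $Y(K,U_0)\subset\overline G$. By Lemma 1.1, the open set $Y(K,U_0)$ lies in every envelope, and hence in $U_0$.

Finally, let $k_0\in K$, and let $(k_0,k_1)$ be a regular chord. Take $a\in U_0$ close to $k_1$. There is $k\in K$ close to $k_0$ such that $(k,a-k)$ is a ray. The translations by $t(a-k)$, $0<t\le1$, send a fixed neighborhood of $k$ in $K$ into $Y(K,U_0)\subset U_0$. So $k$ is accessible, and $U_0$ is an envelope.

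It follows that $K$ also adheres to $U_0\cap K_\delta$. Therefore $(U_0\cap K_\delta)^{lc}$ is an envelope contained in $U_0$, and so equals $U_0$. □

We also need to locate points of the generated set.

**THEOREM 1.6.** *Let $K$ be a bounded free submanifold, and let $k\in K$. Assume that $Q$ does not vanish identically on $T_kK$, and that $K$ has a regular chord $(k_1,k_2)$ with*

$$Q(k_1-k)>0>Q(k_2-k). \tag{1.3}$$

*Then there are a bounded open set $U$ generated by $K$ and a vector $v$ such that $k'+tv\in U$ for all $k'\in K$ near $k$ and all $t\in(0,1]$.*

*Proof.* The ends of regular chords form an open part of $K$. Let $U_0$ be the set associated with this part by Proposition 1.5, and put

$$U=(U_0\cup Y(K,U_0))^{lc}.$$

Each point of $Y(K,U_0)$ lies on a null segment joining a point of $U_0$ to a point of $Y(K,U_0)\cap K_\delta$. So $U$ satisfies (1.1). It remains to find a ray $(k,v)$ from $K$ to $U_0$.

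Moving the chord slightly, we may assume that $k_1$ is accessible from $U_0$, with approximating maps $\varphi_i$. Choose $b_i\in U_0$ tending to $k_2$. On any fixed small connected neighborhood of $k_1$, the function $Q(\varphi_i(\cdot)-b_i)$ changes sign for large $i$. Hence $U_0$ contains null segments whose ends are arbitrarily close to $k_1$ and $k_2$. By (1.3), $Q(\cdot-k)$ vanishes somewhere on such a segment. Thus $U_0-k$ meets the null cone.

Take $\xi\in T_kK$ with $Q(\xi)\neq0$. The form $Q$ cannot vanish on the hyperplane orthogonal to $\xi$, since it would then be semidefinite. By (F3), some null vector $v\in U_0-k$ is not orthogonal to $\xi$. □

## 2. Construction of extremals

In what follows $\Omega\subset\mathbb R^n$ is a nonempty bounded open set, $f\in C^\infty(\mathbb R^n)$, and $u_0\in H^1_{\rm loc}(\mathbb R^n)$.

**DEFINITION 2.1.** An *extremal* of $(\mathcal P)$ is a function $u\in u_0+H^1_0(\Omega)$ such that

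$$q=f'(\nabla u)\in L^2,\qquad f(\nabla u)\in L^1,\qquad \operatorname{div}q=0\ \text{ in }\Omega.$$

Its *value* is $\int_\Omega f(\nabla u)$, and the set of all values is $\{\operatorname{ext}\mathcal P\}$. Two extremals of $(\mathcal P)$ have the *same Cauchy data* if the difference of their fluxes $q$, extended by zero, is divergence-free in $\mathbb R^n$.

For smooth $\Omega$, these are the extremals and values of [3, Definition 4.2], and the last condition says that the normal fluxes agree on the boundary.

We equip $X=\mathbb R^n\times\mathbb R^n\times\mathbb R$ with the form $Q(x,p,z)=x\cdot p$ and the projection $\pi(x,p,z)=x$. The symbol $\perp$ will denote Euclidean orthogonality in $\mathbb R^n$.

For a bounded open set $O\subset\mathbb R^n$, let $\mathcal A(O)$ consist of the bounded fields $h=(\nabla\varphi,\psi,\zeta):\mathbb R^n\to X$ such that $\varphi$ is Lipschitz, $\varphi,\psi,\zeta$ vanish outside $O$, and

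$$\operatorname{div}\psi=0\ \text{ in }\mathbb R^n,\qquad \int\zeta=0.$$

Such fields satisfy

$$\int h=0,\qquad\int\nabla\varphi\cdot\psi=0. \tag{2.1}$$

The space $\mathcal A(O)$ is closed under uniformly bounded $L^2$ limits. Let $\mathcal D(O)$ be the subspace where $\varphi,\psi,\zeta\in C_c^\infty(O)$.

A point $\bar w=(\bar x,\bar p,\bar z)$ is *attained on* a set $K\subset X$ if, for every $\Omega$, there is $h\in\mathcal A(\Omega)$ with $\bar w+h\in K$ a.e. in $\Omega$. When $K\subset V_f$, the function $u=\bar x\cdot\omega+\varphi$ is then a Lipschitz extremal for the datum $u_0=\bar x\cdot\omega$. Its flux is $\bar p+\psi$ and its value is $|\Omega|\bar z$. Points with the same $(\bar x,\bar p)$ give extremals with the same Cauchy data.

Let $S$ be an affine subspace of $X$ with $\pi(S)=\mathbb R^n$. A null vector $v\in S_0$, with $e=\pi v\ne0$, will be called a *wave* if there is a homogeneous second-order differential operator $P$ with constant coefficients, from scalar functions to $S_0$-valued ones, such that

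$$P\theta\in\mathcal D(O)\ \text{ for }\theta\in C_c^\infty(O),\qquad P[\eta(e\cdot\omega)]=\eta''(e\cdot\omega)\,v\ \text{ for }\eta\in C^\infty(\mathbb R).$$

Set

$$W=\{p:\ (0,p,z)\in S_0\text{ for some }z\}. \tag{2.2}$$

**LEMMA 2.2.** *Waves are dense in the null cone of $S_0$ in each of the following cases:*

(a) *$Q$ vanishes on $S_0$;*

(b) *$S_0$ is indefinite, $W\neq0$, and $\{w\in S_0:\pi w\perp W\}$ is not a hyperplane of $S_0$ on which $Q$ vanishes.*

*Proof.* Let $v$ be null, with $e=\pi v\neq0$. In case (b), by (F3), it is enough to consider those $v$ for which $e\not\perp W$. Choose a linear section $\sigma(x)=(x,Ax,\alpha(x))$ of $\pi:S_0\to\mathbb R^n$ with $\sigma(e)=v$. Then $Ae\cdot e=0$.

In case (b), choose $(0,c,\gamma)\in S_0$ with $c\cdot e=1$, and set

$$P\theta=\sigma\big(\nabla(c\cdot\nabla\theta)\big)-\operatorname{div}(A\nabla\theta)\,(0,c,\gamma).$$

The first component is a gradient, the second is divergence-free, and the third has integral zero when $\theta$ has compact support. For $\theta=\eta(e\cdot\omega)$, the first term is $\eta''v$ and the second vanishes.

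In case (a), $A$ is skew-symmetric, so $\operatorname{div}(A\nabla\theta)=0$. The first term alone then works, with any $c$ such that $c\cdot e=1$. □

**PROPOSITION 2.3.** *Assume that waves are dense in the null cone of $S_0$. If a bounded open subset $U$ of $S$ is generated by $K\subset S$, then every point of $U$ is attained on $\overline K$.*

*Proof.* All fields in this proof are $S_0$-valued. Let $C$ be the open unit cube and $d$ the distance to $K$. For $\delta>0$, let $U^\delta$ be the set of $w\in U$ for which some $h\in\mathcal D(C)$ satisfies

$$w+h\in U\ \text{ everywhere},\qquad\int_Cd(w+h)<\delta. \tag{2.3}$$

The same $h$ works for nearby points, so $U^\delta$ is open. It contains $U\cap K_\delta$.

We show that $U^\delta$ is null-convex. Let $a=w-\lambda v$ and $b=w+(1-\lambda)v$ belong to $U^\delta$, with $v$ null and $0<\lambda<1$. By openness we may assume that $v$ is a wave. Choose a smooth periodic $\eta$ such that $-\lambda\le\eta''\le1-\lambda$, with $\eta''$ equal to one of these bounds on intervals filling most of a period. Choose $\chi\in C_c^\infty(C)$ with $0\le\chi\le1$, equal to $1$ on a cube filling most of $C$. Then

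$$h=P[j^{-2}\chi\,\eta(je\cdot\omega)]=\chi\,\eta''(je\cdot\omega)\,v+O(1/j).$$

For large $j$, the field $w+h$ takes its values in $U$. It equals $a$ or $b$ on each of finitely many disjoint cubes, whose complement in $C$ can be given arbitrarily small measure. On these cubes, add rescaled copies of the fields which (2.3) provides for $a$ and $b$. Since $d$ is bounded on $U$, we obtain (2.3) for $w$. It now follows from (1.1) that $U^\delta=U$.

Fix $\bar w\in U$, and let $h\in\mathcal D(\Omega)$ be such that $\bar w+h$ takes its values in $U$. By compactness, there are $r>0$ and finitely many fields in $\mathcal D(C)$ with the following property: on each ball of radius $r$ centered in the range of $\bar w+h$, one of these fields satisfies (2.3) throughout. Take a fine grid, and on each of its cubes contained in $\Omega$ add to $h$ a rescaled copy of an appropriate field.

We obtain $h'\in\mathcal D(\Omega)$ with $\bar w+h'\in U$ everywhere. For small mesh, $\int_\Omega d(\bar w+h')\le2\delta|\Omega|$. As the mesh tends to zero, $h'-h$ tends weakly to zero, since it is bounded and has mean zero on each cube.

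Starting from $h=0$, we can therefore choose fields $h_j\in\mathcal D(\Omega)$ with $\bar w+h_j\in U$ and

$$\int_\Omega d(\bar w+h_j)\to0,\qquad|(h_{j+1}-h_j,h_i)_{L^2}|\le2^{-j}\quad(i\le j).$$

For $l>j$, this gives $\|h_l-h_j\|^2=\|h_l\|^2-\|h_j\|^2+O(2^{-j})$. The left side is nonnegative and the norms are bounded, so $\|h_j\|$ converges. Hence $(h_j)$ is a Cauchy sequence in $L^2$. Its limit $h$ belongs to $\mathcal A(\Omega)$ and satisfies $\bar w+h\in\overline K$ a.e. in $\Omega$. □

**COROLLARY 2.4.** *Let $K\subset X$ be bounded, with $Q(k-k')=0$ for all $k,k'\in K$, and let $\pi K$ affinely span $\mathbb R^n$. Then every point of the relative interior $U$ of $\operatorname{conv}K$ is attained on $\overline K$.*

*Proof.* Let $S$ be the affine hull of $K$. By polarization, $Q$ vanishes on $S_0$. If $w\in U$ is a convex combination of points $k_i\in K$, it is the same combination of the points $k_i+t(w-k_i)\in U$, for $0<t\le1$. So (1.1) holds, and Lemma 2.2(a) and Proposition 2.3 apply. □

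## 3. Linear relations on $V_f$

The obstructions to freeness are the linear dependences between the functions $1,x,p,z,x\cdot p$ on $V_f$. We call *relation* an identity

$$a f(x)+(cx+y)\cdot f'(x)=\ell(x), \tag{3.1}$$

where $a,c\in\mathbb R$, $y\in\mathbb R^n$, and $\ell$ is affine. If $a\neq0$, we speak of an *Euler relation*, and after renaming the coefficients we write it as

$$f(x)=(cx+y)\cdot f'(x)+\ell(x). \tag{3.2}$$

If $a=0$ and $c\ne0$, we speak of a *logarithmic relation*. It can be written

$$(x-x_*)\cdot(f'(x)-p_*)=\kappa. \tag{3.3}$$

An open set $D$ is *uniform* if every relation valid on a nonempty open part of $D$ is valid on all of $D$. If $f$ is real-analytic on $\mathbb R^n$, every open set is uniform. By a *quadratic* function we mean a polynomial of degree at most two.

**LEMMA 3.1.** *Assume that $f$ is not quadratic.*

(a) *No logarithmic relation holds on all of $\mathbb R^n$.*

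(b) *If $f''$ is somewhere indefinite, there is a uniform ball on which $f''$ is indefinite, on which no logarithmic relation holds, and on no nonempty open part of which $f$ is quadratic.*

*Proof.* Suppose that (3.3) holds on an open set containing the segment from $x_1$ to $x_t=x_*+t(x_1-x_*)$, where $0<t\le1$. Integration gives, for $x$ near $x_1$,

$$f(x_*+t(x-x_*))=f(x)+(t-1)\,p_*\cdot(x-x_*)+\kappa\log t. \tag{3.4}$$

In particular $t^2f''(x_t)=f''(x_1)$. If this holds for all $t\in(0,1]$, then $f''(x_1)=0$. This proves (a).

For (b), let $E(x)$ be the span of the vector $\Gamma(x)=(1,x,f'(x),f(x),x\cdot f'(x))$ and all its partial derivatives at $x$. Its dimension is lower semicontinuous and depends only on the Taylor series of $f$ at $x$. This dimension is unchanged when an affine function is added to $f$. It is also unchanged, at corresponding points, when $f$ is composed with a homothety.

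Let $R$ be the open set where $f''$ is indefinite. Let $R_0\subset R$ be the open subset where $\dim E$ attains its maximum over $R$, and let $D$ be a component of $R_0$. Locally on $D$, a fixed finite list of derivatives of $\Gamma$ forms a basis of $E(x)$, and the derivatives of these basis vectors lie in $E(x)$. Their exterior product therefore has constant direction, so $E$ is constant on $D$. A relation valid on an open part of $D$ is a linear form annihilating $E$. Thus $D$ is uniform.

Suppose that (3.3) holds on $D$, and take $x_1\in D$. Since $f''(x_1)\ne0$, the point $x_t$ must leave $D$ as $t$ decreases, for the first time at some $t_0>0$. By continuity, (3.4) remains true for $t=t_0$ as an equality of Taylor series at $x_1$. So $f''(x_{t_0})$ is indefinite and $\dim E(x_{t_0})=\dim E(x_1)$. Then $x_{t_0}\in R_0\cap\overline D=D$, a contradiction.

Suppose that $f$ agrees with a quadratic polynomial on an open part of $D$. By uniformity it does so on $D$. At a boundary point of $D$, the two functions have the same Taylor series. For a polynomial, $\dim E$ is the same at all points, so this boundary point would lie in $R_0$, which is impossible. Hence $D=\mathbb R^n$, contrary to our assumption. Any ball in $D$ now satisfies (b). □

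We call $f$ *exceptional* on a ball if it has there the form

$$f(x)=g(e\cdot x)+(e\cdot x)(b\cdot x)+\ell(x),\qquad|e|=1,\quad b\perp e, \tag{3.5}$$

with $\ell$ affine. For $\bar x\in\mathbb R^n$, set

$$m_{\bar x}(x)=(x-\bar x)\cdot(f'(x)-f'(\bar x)). \tag{3.6}$$

If $f''(\bar x)$ is indefinite, $m_{\bar x}$ takes both signs in every neighborhood of $\bar x$. We write $V_f(B)$ for the part of $V_f$ above $\overline B$.

**PROPOSITION 3.2.** *Let $B$ be a uniform ball on which $f$ is neither quadratic nor exceptional, and on which no logarithmic relation holds. Let $\bar x\in B$ be such that $f''(\bar x)\ne0$ and $m_{\bar x}$ takes both signs on $B$. Then, for every $z$ in some nonempty open interval, a point $(\bar x,p,z)$ is attained on $V_f(B)$. If no Euler relation holds on $B$, then $p$ can be chosen independent of $z$.*

*Proof.* Let $S_1\subset\mathbb R^{2n}$ be the affine hull of the graph of $f'|_B$. If there is no Euler relation, take

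$$S=S_1\times\mathbb R,\qquad k(x)=(x,f'(x),f(x)).$$

If there is one, take

$$S=S_1\times\{0\},\qquad k(x)=(x,f'(x),0).$$

In both cases $K=k(B)$ is free in $S$. Indeed, a function $cQ+\ell$ vanishing on an open part of $K$ gives a relation (3.1) on $B$ with $a=0$. As this relation is not logarithmic, $c=0$. What remains is an affine function of $(x,p)$ vanishing on the graph, and hence on $S$.

We check the other hypotheses of Theorem 1.6 at $\bar k=k(\bar x)$. On $T_{\bar k}K$, the form $Q$ is $f''(\bar x)$, which is nonzero.

If this form is indefinite, choose $Q$-orthogonal tangent vectors with $Q(v_1)=1$ and $Q(v_2)=-1$. Lemma 1.2 gives a regular chord satisfying (1.3).

Otherwise we may assume, by symmetry, that $f''(\bar x)\ge0$. Choose $e$ such that $\bar x+e\in B$, $m_{\bar x}(\bar x+e)<0$ and $f''(\bar x)e\ne0$. The function

$$\gamma(t)=e\cdot(f'(\bar x+te)-f'(\bar x))$$

satisfies $\gamma(0)=0$, $\gamma'(0)>0$ and $\gamma(1)<0$. By Sard's theorem, it has a small negative regular value $s$, which is taken at some small $t_1<0$ and at some $t_2\in(0,1)$. Put $k_i=k(\bar x+t_ie)$. Then

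$$Q(k_1-k_2)=(t_1-t_2)(\gamma(t_1)-\gamma(t_2)),\qquad Q(k_i-\bar k)=t_is.$$

Since $\gamma'(t_i)\neq0$, this is a regular chord satisfying (1.3). In either case, the existence of a regular chord also shows that $S_0$ is indefinite.

Next we check Lemma 2.2(b). Put $A=f''(\bar x)$. The direction of $S_1$ is $\{(x,Ax+p):x\in\mathbb R^n,\ p\in W\}$, so

$$f'(x)-f'(\bar x)-A(x-\bar x)\in W\qquad(x\in B). \tag{3.7}$$

Since $f$ is not quadratic on $B$, we have $W\ne0$. If the last condition of Lemma 2.2(b) failed, we would have $W=\mathbb Re_0$ for a unit vector $e_0$, and $Ax\cdot x=0$ for all $x\perp e_0$. Then $Ax\cdot x$ would be divisible by $e_0\cdot x$, and (3.7) would make $f$ exceptional.

Theorem 1.6 and Proposition 2.3 now give an open set $U\subset S$, all of whose points are attained on $\overline K$. For small $t>0$ it contains $k(\bar x-t\pi v)+tv$, which lies above $\bar x$. If there is no Euler relation, $S_0$ contains the $z$-direction, and the proof is complete.

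Assume finally that (3.2) holds. The points $(\bar x,p,0)$ belong to $U$ for $p$ in a nonempty open subset of an affine space parallel to $W$. By (2.1) and (3.2), the corresponding extremals have mean energy

$$z(p)=(c\bar x+y)\cdot p+\ell(\bar x).$$

So $(\bar x,p,z(p))$ is attained on $V_f(B)$, and it suffices to show that $c\bar x+y\not\perp W$.

Suppose the contrary. By (3.7), the derivative of $f''$ in the direction $c\bar x+y$ vanishes on $B$. Differentiating (3.2) twice, we obtain

$$(1-2c)f''(x)=f'''(x)[cx+y]=c\,f'''(x)[x-\bar x].$$

Taking $x=\bar x$ gives $c=\frac12$. Then $f''$ is constant on the segments issuing from $\bar x$, so $f$ is quadratic on $B$. This has been excluded. □

The exceptional integrands are handled by Corollary 2.4, according to whether $b\ne0$ or $b=0$.

**LEMMA 3.3.** *Let (3.5) hold on a ball $B\ni\bar x$, with $b\ne0$. Assume that $g'''$ does not vanish identically near $e\cdot\bar x$. Then, for some $p$ and all $z$ in a nonempty open interval, $(\bar x,p,z)$ is attained on $V_f(B)$.*

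*Proof.* We have $f'(x)=Jx+H(x)e+\text{const}$, where

$$Jx=(e\cdot x)b-(b\cdot x)e,\qquad H(x)=g'(e\cdot x)+2b\cdot x.$$

Since $J$ is skew-symmetric, any two points of $V_f$ above the same level set of $H$ have a null difference. These level sets are graphs in the direction $b$, and are locally translates of each other along $b$.

Put $t=e\cdot x$. On a level set, $b\cdot x$ equals $-g'(t)/2$ up to a constant, and $f$ equals $g(t)-tg'(t)/2$ up to an affine function of $x$. If $\mu(g-tg'/2)+\nu g'$ is affine in $t$ near $e\cdot\bar x$, then $(\nu-\mu t/2)g'''=0$ there, and so $\mu=\nu=0$. Consequently, above any neighborhood in a level set of a point with $t=e\cdot\bar x$, the graph of $f$ affinely spans $\mathbb R^{n+1}$.

Let $\Sigma$ be a small neighborhood of $\bar x$ in its level set. Its convex hull has nonempty interior, and its projection along $b$ is a neighborhood of the projection of $\bar x$. So some point $\bar x-\tau b$, with $\tau$ small, is interior to $\operatorname{conv}\Sigma$.

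Let $K$ be the part of $V_f$ above $\Sigma+\tau b$. The relative interior of $\operatorname{conv}K$ contains a point above $\bar x$. On the affine hull of $K$, the coordinate $p$ is a function of $x$, while $z$ is unrestricted. Apply Corollary 2.4. □

**LEMMA 3.4.** *Let $f(x)=g(e\cdot(x-\bar x))$, with $|e|=1$, $g(0)=g'(0)=0$ and $g''(0)>0$. Assume that for some $\tau>0$ we have $g'\ge0$ on $[0,\tau]$ and $g'(\tau)=0$, and that $g'$ is strictly decreasing on some interval $[\tau,\tau+\varepsilon]$. Then, for every small $z>0$, a point $(\bar x,p,z)$ is attained on $V_f$.*

*Proof.* For small $s<0$, the equation $g'(t)=s$ has continuous solutions $t_1(s)<0$ and $t_2(s)>\tau$, which tend to $0$ and $\tau$ as $s\to0$. On the two hyperplanes $e\cdot(x-\bar x)=t_i$ we have $f'=se$. Apply Corollary 2.4 above two discs in these hyperplanes, centered at $\bar x+t_ie$. We find that $(\bar x,se,z(s))$ is attained, where

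$$z(s)=\frac{t_2\,g(t_1)-t_1\,g(t_2)}{t_2-t_1}.$$

This function is continuous, positive for small $s<0$, and tends to $0$ with $s$. □

## 4. The value of the Dirichlet problem

We use two classical theorems on complete connected $C^\infty$ hypersurfaces of $\mathbb R^{n+1}$, $n\ge2$.

- If all sectional curvatures are nonnegative and one is positive, the hypersurface bounds a convex set (Sacksteder [14]).
- If all sectional curvatures vanish, the hypersurface is a cylinder over a plane curve (Hartman and Nirenberg [7]).

Applied to the graph of $f$, they show that if $f''$ is nowhere indefinite, then $f$ is convex, concave, or of the form $g(e\cdot x)+\ell(x)$ with $\ell$ affine. For $n=1$ this is trivial.

Adding an affine function to $f$ translates $\{\operatorname{ext}\mathcal P\}$, and replacing $f$ by $-f$ reflects it. Neither operation changes the extremals.

**THEOREM 4.1.** *Let $f\in C^\infty(\mathbb R^n)$.*

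(a) *If $f$ is convex, concave or quadratic, then $\{\operatorname{ext}\mathcal P\}$ has at most one element, whatever $\Omega$ and $u_0$.*

(b) *For every other $f$, there are $\bar x\in\mathbb R^n$ and a nonempty open interval $I$ with the following property. For every $\Omega$ and every $z\in I$, problem $(\mathcal P)$ with $u_0=\bar x\cdot\omega$ has a Lipschitz extremal of value $|\Omega|z$.*

*Proof.* Let $u_1,u_2$ be extremals, with fluxes $q_1,q_2$. Then $\int q_i\cdot\nabla(u_2-u_1)=0$ for $i=1,2$. If $f$ is convex, integrate the inequality

$$f(\nabla u_2)-f(\nabla u_1)\ge q_1\cdot\nabla(u_2-u_1)$$

and then exchange the indices. The concave case follows. If $f$ is quadratic, the left side equals $\frac12(q_1+q_2)\cdot\nabla(u_2-u_1)$. This proves (a).

For (b), suppose first that $f''$ is somewhere indefinite. Take the ball $B$ of Lemma 3.1(b) and any $\bar x\in B$. If $f$ is not exceptional on $B$, apply Proposition 3.2. If it is exceptional, then $b\neq0$ because $f''$ is indefinite, and $g'''$ vanishes on no interval. So Lemma 3.3 applies.

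If $f''$ is nowhere indefinite, then $f=g(e\cdot x)+\ell(x)$ with $g'$ not monotone. By Sard's theorem, $g'$ takes some regular value at least twice. Choose two consecutive points at which it does so, and choose $\bar x$ so that $e\cdot\bar x$ is the first of them. After subtracting an affine function and possibly changing the sign of $f$, we are in the situation of Lemma 3.4. □

For analytic integrands we can say which slopes produce an interval.

**THEOREM 4.2.** *Let $f$ be real-analytic on $\mathbb R^n$ and not quadratic. Let $u_0=\bar x\cdot\omega$, and define $m_{\bar x}$ by (3.6).*

(a) *If $m_{\bar x}$ is positive at all $x\neq\bar x$, or negative at all $x\neq\bar x$, then $u_0$ is the only extremal.*

(b) *If $m_{\bar x}$ takes both signs and $f''(\bar x)\ne0$, there is a family of Lipschitz extremals whose values fill a nonempty open interval.*

(c) *If $f''(\bar x)$ is indefinite, this family can be chosen with $|\nabla u-\bar x|\le\varepsilon$ a.e., for any given $\varepsilon>0$.*

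(d) *If $f$ satisfies no Euler relation and is not of the form $g(e\cdot x)+\ell(x)$, the families in* (b) *and* (c) *can be chosen so that all members have the same Cauchy data.*

*Proof.* Every extremal satisfies $\int_\Omega m_{\bar x}(\nabla u)=0$, which gives (a).

For the other statements, let $B$ be a ball centered at $\bar x$ on which $m_{\bar x}$ takes both signs. In case (c), take its radius to be $\varepsilon$. By analyticity, a relation or a representation (3.5) which is valid on $B$ extends to $\mathbb R^n$. By Lemma 3.1(a), there is no logarithmic relation. Proposition 3.2 therefore settles the nonexceptional case, and Lemma 3.3 settles the exceptional case with $b\ne0$.

The case $b=0$ concerns only (b). We may normalize $f$ to $g(e\cdot(x-\bar x))$, with $g(0)=g'(0)=0<g''(0)$. After changing the sign of $e$ if necessary, $g'$ is negative at some positive point. By analyticity, Lemma 3.4 applies with $\tau=\inf\{t>0:g'(t)<0\}$. □

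Clapeyron's theorem expresses a quadratic energy in terms of the boundary values of the solution and of its flux. The next result identifies the integrands, in the class considered, for which these data determine the energy at all.

**COROLLARY 4.3.** *Let $f$ be real-analytic on $\mathbb R^n$, with $f''$ indefinite somewhere, and fix $\Omega$. The following are equivalent.*

(a) *For every $u_0$, extremals with the same Cauchy data have the same value.*

(b) *There are $c\in\mathbb R$ and $y\in\mathbb R^n$ such that $f(x)-(cx+y)\cdot f'(x)$ is affine.*

*Proof.* If (b) fails, then $f$ is not quadratic. Since $f''$ is somewhere indefinite, $f$ is not of the form $g(e\cdot x)+\ell(x)$ either. Theorem 4.2(d) shows that (a) fails.

Conversely, two extremals with the same Cauchy data have the same integrals of $\nabla u$ and of $q$. They also have the same integral of $\nabla u\cdot q$, because

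$$\nabla u_1\cdot q_1-\nabla u_2\cdot q_2=\nabla(u_1-u_2)\cdot q_1+\nabla u_2\cdot(q_1-q_2),$$

and both terms on the right have integral zero. So (b) implies (a). □

When $\Omega$ is smooth, the duality theorem [3, Theorem 4.3] transfers the alternative of Theorem 4.1 and the criterion of Theorem 4.2(b) to $\{\operatorname{ext}\mathcal P^*\}$.

We end with two examples. First take $f(x)=(|x|^2-1)^2$ with $n\ge2$, so that $f''$ never vanishes. Write $\bar x=re$ with $|e|=1$ and $r\ge0$. Then

$$m_{\bar x}(te)=4(t-r)^2(t^2+tr+r^2-1),$$

and the minimum of the last factor is $\frac34r^2-1$. On each sphere centered at the origin, $m_{\bar x}$ is an affine function of $e\cdot x$. Theorem 4.2 therefore gives a unique extremal when $|\bar x|>2/\sqrt3$, and an interval of values when $|\bar x|<2/\sqrt3$. The interval is present even for $1<|\bar x|<2/\sqrt3$, where $u_0$ is the unique minimizer.

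Next take $f(x)=x_1^3+x_2^3$ and $\bar x=0$. Here $m_0=3f$ changes sign, but every extremal satisfies $3\int f(\nabla u)=\int\nabla u\cdot q=0$. So the assumption $f''(\bar x)\ne0$ cannot be dropped from Theorem 4.2(b).

## 5. Comments

The set-valued notion of value and the use of the submanifold $V_f$ are taken from Ekeland [3]. That Sard's theorem can fail in infinite dimensions is known from examples such as Kupka's [10]. Theorem 4.1 shows that its conclusion fails, for the weak extremals of some Dirichlet problem, for every smooth scalar integrand outside three classes. This list of classes recalls Marchaud's theorem [12] that surfaces of order two are convex surfaces or ruled quadrics, which we have not used.

The closest earlier constructions are those of Yan [15] and of Liao and Yan [11]. Yan's Condition (OC), and the Condition $O_N$ of Guo, Kim and Yan [6] used in [11], both postulate an open subset of $\mathbb R^n\times\mathbb R^n$ covered by suitable configurations in the graph of the flux. In the scalar case, [15, Proposition 3.2] verifies (OC) when a certain bordered determinant is nonzero. Under $O_N$, [11, Theorem 1.1] gives nowhere $C^1$ Lipschitz solutions of the stationary equation, for data compatible with that open set.

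Both conditions fail whenever the graph of $f'$ lies in a hyperplane, as it does for $f=\frac12x_1^2-g(x_2,\dots,x_n)$. Our results need no condition of this kind, and they prescribe the energy. In the analytic case they also specify the admissible slopes by a sign test. On the other hand, [11] and [15] cover systems, which we do not, and we do not claim that our extremals are nowhere $C^1$.

Condition (1.1) is a form of the in-approximation of Gromov [5] and of Müller and Šverák [13]. The proof of Proposition 2.3 is the standard iteration of localized plane waves, as in De Lellis and Székelyhidi [2]. Corollary 2.4 is a variant of the classical solution of scalar gradient inclusions; see Cellina [1]. In § 1, the differentiation in Lemma 1.3 is the classical reduction of codimension for umbilical submanifolds. Raising the dimension one step at a time is modelled on Krener's accessibility argument [9]. What we add is the persistence of $C^1$ accessibility through these steps, and the use of a smallest envelope to obtain (1.1).

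Formulas of Clapeyron type, including those for homogeneous integrands, are developed by Grabovsky and Truskinovsky [4]. The implication (b)$\Rightarrow$(a) in Corollary 4.3 is of that kind; the contribution here is the converse. Uniqueness results for affine data, such as that of Knops and Stuart [8], rest on identities obtained from inner variations. Ekeland's definition does not require stationarity under inner variations, and we make no assertion about intervals of values for stationary or classical solutions.

Finally, Theorem 4.2 does not decide two borderline cases: that in which $m_{\bar x}$ keeps one sign but has zeros other than $\bar x$, and that in which it changes sign while $f''(\bar x)=0$.
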